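# A Short Proof of Which Scoring Rules Can Be Computed from Incomplete Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an algorithm can learn the exact distribution of voters' rankings on any set of at most $t$ out of $m$ candidates, where $m\ge2$ and $1\le t\le m$. Halpern, Hossain, and Tucker-Foltz (2024) determined which positional scoring rules it can compute. If the scoring vector lies in an explicit subspace $R_{m,t}$, a winner can always be found. Otherwise no algorithm, even an adaptive and randomized one, has worst-case success probability above $1/m$. We give a short, self-contained proof of this theorem in full. The hard instances are written down in one step: start from uniformly random rankings, and bias the position of a single candidate by the component of the scoring vector orthogonal to $R_{m,t}$. Orthogonality hides the bias from every query, and the bias makes that candidate the unique winner.

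## 1 Introduction

A platform that collects opinions on hundreds of proposals cannot ask each participant to rank them all. It can show each participant a few, and so learn how the population ranks any small set. Whether this suffices to find a winner depends on the voting rule. Comparisons of pairs are enough for the Borda count. For plurality, even the rankings of every proper subset of the candidates are not enough.

Halpern, Hossain, and Tucker-Foltz (2024) settled the question for all positional scoring rules. For each query size $t$, their main theorem identifies a subspace $R_{m,t}$ of scoring vectors whose winners can be computed. For every other vector, queries of size $t$ give no worst-case advantage over a random guess.

The work lies in the second statement, which they prove in stages. A parity construction gives two profiles on $t+1$ candidates that no query can distinguish. These are padded to $m$ candidates in $m-t$ ways. Two rank computations and a dimension count show that the scoring vector detects one of the padded pairs. An average over all relabelings of the candidates then converts this pair into $m$ profiles with different winners.

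### 1.1 Contributions

We construct the $m$ profiles directly, and none of those four stages is needed. Given $\alpha\notin R_{m,t}$, let $v$ be its component orthogonal to $R_{m,t}$, scaled to have entries in $[-1,1]$. To make a candidate $c$ win, use the following profile:

> Put $c$ in position $j$ with probability $(1+v_j)/m$, and order the other candidates uniformly at random.

Two facts complete the argument. Since $v\perp R_{m,t}$, every query of size at most $t$ returns the uniform distribution (Lemma 1). Since $\alpha\cdot v>0$, candidate $c$ is the unique winner (Lemma 2).

This proves the characterization for all $m\ge2$, all $1\le t\le m$, and all real scoring vectors, including the bound $1/m$ for randomized algorithms (Theorem 2). Along the way we give explicit hard instances for plurality when $t<m$ (Theorem 1). Both theorems are due to Halpern et al., and our contribution is the proof. It uses one counting observation and one orthogonal projection, and it assumes no result from the voting literature.

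### 1.2 Related Work

The only earlier proof of the full characterization that we know is that of Halpern et al. (2024). We keep their model, their use of the uniform profile as a point of comparison, and their closing observation that $m$ indistinguishable profiles with different winners defeat any algorithm. Orthogonality also appears in their proof, inside the dimension count. The positive half of the theorem goes back to Bentert and Skowron (2020), whose counting argument we repeat.

Splitting a profile into components that some procedures see and others do not is the method of Saari (1999, 2000). For $m=3$ and $t=2$, our bias is a multiple of $(1,-2,1)$, which gives his Reversal profile. The alternating binomial weights that we use for plurality extend this pattern, and we claim no novelty for them. Daugherty, Eustis, Minton, and Orrison (2009) recast Saari's approach in terms of kernels of tallying maps and their orthogonal complements, and use it to relate the Borda count to pairwise data.

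Closest in form to our construction is recent work of Ouaguenouni, Garrido-Lucero, Grandi, Hidalgo, and Tydrichova (2026). They also use profiles in which one candidate has a prescribed rank distribution and the others are ordered uniformly. They show that first-place probabilities within small subsets do not determine those within larger subsets, and they find the subset size needed for each central moment of a candidate's rank. Those statements concern first-place data and measures of disagreement. Here the whole ranking distribution on each small subset must be hidden, and a prescribed candidate must win under an arbitrary scoring vector outside $R_{m,t}$.

## 2 Preliminaries

### 2.1 Voter preferences

Let $C$ be a set of $m\ge2$ candidates, and write $[m]=\{1,\dots,m\}$. A *ranking* is a bijection $\sigma:[m]\to C$, with $\sigma(1)$ the favorite, so candidate $c$ has position $\sigma^{-1}(c)$. A *profile* $\boldsymbol\sigma$ is a probability distribution on rankings. For $Q\subseteq C$, we write $\sigma|_Q$ for the ranking that $\sigma$ induces on $Q$, and $\boldsymbol\sigma|_Q$ for its distribution when $\sigma\sim\boldsymbol\sigma$.

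### 2.2 Voting rules

A *scoring vector* is any $\alpha\in\mathbb R^m$. It gives candidate $c$ the score
$$\mathrm{sc}^{\alpha}_{\boldsymbol\sigma}(c)=\mathbb E_{\sigma\sim\boldsymbol\sigma}\big[\alpha_{\sigma^{-1}(c)}\big],$$
and the *$\alpha$-winners* are the candidates of highest score. Plurality is the rule with $\alpha=(1,0,\dots,0)$.

### 2.3 Query model

Fix $t\in[m]$. A *$t$-query algorithm* may name any set $Q\subseteq C$ with $|Q|\le t$ and receive $\boldsymbol\sigma|_Q$ exactly. It may be adaptive and randomized, and it may ask any number of queries before it outputs a candidate.

For $k\in[t]$, define $\alpha^k\in\mathbb R^m$ by
$$\alpha^k_j=\binom{j-1}{k-1}\binom{m-j}{t-k},$$
and let $R_{m,t}=\operatorname{span}(\alpha^1,\dots,\alpha^t)$. Choosing $k-1$ elements smaller than $j$ and $t-k$ elements larger than $j$ shows that
$$\alpha^k_j=\#\{\,t\text{-subsets of }[m]\text{ whose }k\text{th smallest element is }j\,\}.\tag{1}$$
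Summing over $j$ counts all $t$-subsets, and summing over $k$ counts those that contain $j$. Hence
$$\sum_{j=1}^m\alpha^k_j=\binom mt,\qquad \sum_{k=1}^t\alpha^k_j=\binom{m-1}{t-1}.\tag{2}$$
By the second identity, $R_{m,t}$ contains the all-ones vector.

## 3 A One-Candidate Construction

Let $v\in[-1,1]^m$ be orthogonal to $R_{m,t}$. In particular $\sum_jv_j=0$, so the numbers $(1+v_j)/m$ form a probability distribution on $[m]$. For each $c\in C$, let $\boldsymbol\sigma^c$ be the profile that puts $c$ in position $j$ with probability $(1+v_j)/m$ and fills the remaining positions uniformly at random. Each ranking with $c$ in position $j$ then has probability $(1+v_j)/m!$.

**Lemma 1.** *For every $c\in C$ and every $Q\subseteq C$ with $|Q|\le t$, the distribution $\boldsymbol\sigma^c|_Q$ is uniform.*

*Proof.* If $c\notin Q$, this holds because the other candidates are ordered uniformly. So let $c\in Q$. A restriction of a uniform ranking is uniform, so we may enlarge $Q$ and assume $|Q|=t$.

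Fix a ranking $\tau$ of $Q$, and let $k$ be the position of $c$ in $\tau$. To extend $\tau$ to a full ranking with $c$ in position $j$, we choose the set of positions occupied by $Q$, whose $k$th smallest element must be $j$. We then order the other $m-t$ candidates freely. By (1), there are $\alpha^k_j\,(m-t)!$ such extensions. Therefore
$$\Pr_{\sigma\sim\boldsymbol\sigma^c}\big[\sigma|_Q=\tau\big]=\frac{(m-t)!}{m!}\sum_{j=1}^m\alpha^k_j(1+v_j)=\frac{(m-t)!}{m!}\binom mt=\frac1{t!},$$
where the second equality uses (2) and $\alpha^k\cdot v=0$. ∎

## 4 Uncomputable Scoring Rules

The bias $v$ is invisible to queries. We now show that it decides the winner under any scoring vector that correlates positively with it.

**Lemma 2.** *Let $\alpha\in\mathbb R^m$, and suppose some $v\in[-1,1]^m$ orthogonal to $R_{m,t}$ has $\alpha\cdot v>0$. Then each candidate $c$ is the unique $\alpha$-winner of $\boldsymbol\sigma^c$, and every $t$-query algorithm outputs the winner with probability at most $1/m$ on one of these $m$ profiles.*

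*Proof.* In any profile, the average score of the $m$ candidates is $\bar\alpha=\frac1m\sum_j\alpha_j$. In $\boldsymbol\sigma^c$, candidate $c$ scores
$$\sum_{j=1}^m\alpha_j\,\frac{1+v_j}{m}=\bar\alpha+\frac{\alpha\cdot v}{m}>\bar\alpha.$$
The other candidates have equal scores by symmetry, so they all fall below $\bar\alpha$. Thus $c$ is the unique winner.

By Lemma 1, each query has the same answer on all $m$ profiles. The algorithm's output therefore has the same distribution on all of them. Some candidate $c$ is output with probability at most $1/m$, and $\boldsymbol\sigma^c$ is the required profile. ∎

It remains only to choose $v$. We first do so explicitly for plurality, as an illustration. The general proof does not depend on this case.

**Theorem 1** (Halpern et al., 2024). *Let $1\le t<m$. For every $t$-query algorithm, there is a profile on which it outputs a plurality winner with probability at most $1/m$.*

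*Proof.* Let $v_j=(-1)^{j-1}\binom{m-1}{j-1}/B$, where $B=\max_i\binom{m-1}{i}$. Up to a constant factor, the inner product with $v$ is the $(m-1)$st finite difference, which vanishes on polynomials of degree at most $m-2$. Each $\alpha^k_j$ is a polynomial in $j$ of degree $t-1\le m-2$, so $v\perp R_{m,t}$. Since $(1,0,\dots,0)\cdot v=1/B>0$, Lemma 2 applies. ∎

For example, when $m=4$, candidate $c$ takes the four positions with probabilities $(\frac13,0,\frac12,\frac16)$. Every three candidates appear in uniformly random order, yet $c$ has plurality score $\frac13$ and each rival has $\frac29$.

### 4.1 Characterization of scoring rules

For a general scoring vector, orthogonal projection supplies $v$.

**Theorem 2** (Halpern et al., 2024). *Let $m\ge2$, $1\le t\le m$, and $\alpha\in\mathbb R^m$.*

1. *If $\alpha\in R_{m,t}$, then a deterministic $t$-query algorithm outputs an $\alpha$-winner on every profile.*
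2. *If $\alpha\notin R_{m,t}$, then for every randomized $t$-query algorithm there is a profile on which it outputs an $\alpha$-winner with probability at most $1/m$.*

*Proof.* For statement 1, fix a ranking $\sigma$ and identify each set of candidates with its set of positions. By (1), exactly $\alpha^k_{\sigma^{-1}(c)}$ sets $Q$ of size $t$ satisfy $\sigma|_Q(k)=c$. Taking expectations gives
$$\mathrm{sc}^{\alpha^k}_{\boldsymbol\sigma}(c)=\sum_{Q\subseteq C,\ |Q|=t}\ \Pr_{\sigma\sim\boldsymbol\sigma}\big[\sigma|_Q(k)=c\big].$$
Each term on the right can be read from one query. Scores are linear in the scoring vector, so for $\alpha\in R_{m,t}$ the algorithm can compute every candidate's score and output a maximizer.

For statement 2, write $\alpha=r+w$ with $r\in R_{m,t}$ and $w\perp R_{m,t}$. Since $\alpha\notin R_{m,t}$, we have $w\ne0$. The vector $v=w/\|w\|_\infty$ lies in $[-1,1]^m$, is orthogonal to $R_{m,t}$, and satisfies
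$$\alpha\cdot v=\frac{\|w\|_2^2}{\|w\|_\infty}>0.$$
Lemma 2 completes the proof. ∎

## 5 Discussion

The two halves of Theorem 2 are two readings of the count (1). With the ranking fixed and the query varying, it shows that queries reveal the scores under $\alpha^1,\dots,\alpha^t$. With the query fixed and the ranking varying, it shows that a bias in one candidate's position is visible only through its inner products with these same vectors.

The argument also covers finite electorates. The space $R_{m,t}^\perp$ is defined by integer equations, so it has a basis of integer vectors. If $\alpha\notin R_{m,t}$, then some basis vector $u$ has $\alpha\cdot u\neq0$, and after a change of sign $\alpha\cdot u>0$. Take $N=\|u\|_\infty$ and $v=u/N$. Then $\boldsymbol\sigma^c$ is realized by $N\cdot m!$ voters, with $N+u_j$ of them holding each ranking that has $c$ in position $j$.

Halpern et al. also study single transferable vote and query complexity, and we have not reproved those results. Their argument for single transferable vote starts from $m$ profiles that queries of size $m-1$ cannot distinguish, in which each candidate in turn has the strictly lowest plurality score. Our construction supplies such profiles when the vector $v$ of Theorem 1 is negated. Their lower bounds on the number of queries use a different property, which we do not address: the bias must be hidden from every query that fails to contain one particular set of candidates.
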